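\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}

\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert_2}
\newcommand{\vd}{\bm{d}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vn}{\bm{n}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vs}{\bm{s}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vA}{\bm{A}}
\newcommand{\vG}{\bm{G}}
\newcommand{\vI}{\bm{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\cH}{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Data-Time Tradeoffs for Relaxed Optimal $k$-Thresholding Algorithms}
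\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relaxed optimal $k$-thresholding recovers a sparse signal by reweighting each gradient step before truncating it. Xu and Zhang proved that this algorithm and its pursuit variant converge linearly under sub-Gaussian measurements, at explicit rates that improve with the number of measurements. This paper gives a short proof of both results with no loss in any constant. The main step compares the new iterate with the target signal multiplied entrywise by the weights. This vector is sparse, and the remaining error is controlled by convexity. The argument needs no sorted block decomposition of the weights and no thresholding inequality on unions of supports, and it applies a concentration inequality only once.
\end{abstract}

\section{Introduction}

In compressed sensing \cite{candes2005,donoho2006}, a signal $\vx^\star\in\R^n$ with at most $k$ nonzero entries is to be estimated from
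\begin{equation}\label{eq:model}
\vy=\vA\vx^\star+\vn,
\end{equation}
where the matrix $\vA\in\R^{m\times n}$ is known and the noise $\vn\in\R^m$ is not. A natural estimator minimizes $\norm{\vy-\vA\vx}$ over all $k$-sparse $\vx$. Since this is intractable in general, one turns to convex relaxations, greedy methods or thresholding methods.

Iterative hard thresholding \cite{iht} alternates a gradient step with the operator $\cH_k$, which keeps $k$ entries of largest magnitude and sets the others to zero. Hard thresholding pursuit \cite{htp} adds a least-squares fit on the selected support. Zhao \cite{zhao2020} proposed to let the residual guide the selection. Write $\odot$ for the entrywise product and $\ve$ for the all-one vector, and let
\[
\bW=\{\vw\in\R^n:\ \ve^T\vw=k,\ \bm{0}\le\vw\le\ve\}.
\]
Given $\vx^p$ and a step size $\eta>0$, one computes
\begin{align}
\vu^p&=\vx^p+\eta\vA^T(\vy-\vA\vx^p),\label{eq:u}\\
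\vw^p&\in\mathop{\mathrm{argmin}}_{\vw\in\bW}\norm{\vy-\vA(\vu^p\odot\vw)},\label{eq:w}\\
\vv^p&=\cH_k(\vu^p\odot\vw^p).\label{eq:v}
\end{align}
The \emph{relaxed optimal $k$-thresholding} (ROT) algorithm sets $\vx^{p+1}=\vv^p$. Its \emph{pursuit} variant (ROTP) sets
\begin{equation}\label{eq:pursuit}
\vx^{p+1}\in\mathop{\mathrm{argmin}}_{\mathrm{supp}(\vx)\subseteq\mathrm{supp}(\vv^p)}\norm{\vy-\vA\vx}.
\end{equation}
Ties may be broken arbitrarily in every step.

Zhao \cite{zhao2020} showed that both algorithms converge when the restricted isometry constant satisfies $\delta_{3k}\le1/5$. Zhao and Luo \cite{zhaoluo} treated repeated reweighting, and Meng and Zhao \cite{mengzhao} treated Newton-type directions. Xu and Zhang \cite{xuzhang} obtained rates for sub-Gaussian matrices that are explicit in $m$, and hence data-time tradeoffs in the sense of Oymak, Recht and Soltanolkotabi \cite{oymak}.

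The difficulty in these analyses is that $\vu^p\odot\vw^p$ need not be sparse, while $\vA$ is controlled only on sparse vectors. The proofs in \cite{zhao2020,zhaoluo,mengzhao,xuzhang} deal with it in the same way. A thresholding inequality first localizes the error to $\mathrm{supp}(\vx^\star)\cup\mathrm{supp}(\vv^p)$. The remaining coordinates are then sorted by weight and cut into blocks, and a further lemma bounds the sum of the largest weights of the blocks.

This paper replaces these steps with the identity
\begin{equation}\label{eq:split}
\vu\odot\vw=\vx^\star\odot\vw+(\vu-\vx^\star)\odot\vw.
\end{equation}
The first term is supported inside $\mathrm{supp}(\vx^\star)$. The second is linear in $\vw$ and is $k$-sparse at every vertex of $\bW$. Both can therefore be estimated directly, and we obtain the two theorems of \cite{xuzhang} with their original constants.

Several ingredients are borrowed. The description of the vertices of $\bW$ and the comparison with a binary weight covering $\mathrm{supp}(\vx^\star)$ appear in \cite{zhao2020}. The quantity $\norm{\cH_k(\vu-\vx^\star)}$ is used in \cite[Lemma 5]{mengzhao}. Convex combinations of sparse vectors were used in place of blocks in the analysis of $\ell_1$-minimization by Cai and Zhang \cite{caizhang} and by Xu and Xu \cite{xuxu}. The factor-two bound for $\cH_k$ and the treatment of the gradient and pursuit steps are standard \cite{iht,htp}. Our contribution is the proof of Lemma \ref{lm:threshold} through the point $\vx^\star\odot\vw$, which to our knowledge is new.

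Section \ref{sec:prelim} fixes the notation and states the probabilistic input. Section \ref{sec:theory} contains the theorems with complete proofs, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Useful definitions}

A random vector $\vz\in\R^n$ is \emph{isotropic} if $\mathbf{E}[\vz\vz^T]=\vI$. It is \emph{sub-Gaussian} if
\[
\|\vz\|_{\psi_2}=\sup_{\norm{\vx}=1}\inf\big\{t>0:\mathbf{E}\exp(\ip{\vz}{\vx}^2/t^2)\le2\big\}
\]
is finite. The \emph{Gaussian complexity} of a bounded set $\bD\subseteq\R^n$ is $\gamma(\bD)=\mathbf{E}\sup_{\vz\in\bD}|\ip{\vg}{\vz}|$, where $\vg\sim\mathcal{N}(\bm{0},\vI)$.

Throughout, $1\le k\le n$, and $\bD_l$ is the set of $l$-sparse unit vectors. We write $\vx_{\bS}$ for $\vx$ with its entries outside $\bS$ set to zero. The vector $\cH_l(\vx)$ is a nearest $l$-sparse vector to $\vx$ (it is $\vx$ itself if $l\ge n$), and
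\begin{equation}\label{eq:topk}
\norm{\cH_l(\vx)}=\max_{|\bS|\le l}\norm{\vx_{\bS}}=\max_{\vz\in\bD_l}\ip{\vz}{\vx}.
\end{equation}

\subsection{Useful facts}

The only probabilistic result in the proofs is the following one. It also defines the constant $C$ in the theorems of \cite{xuzhang}.

\begin{fact}[Matrix deviation inequality, \cite{liaw,vershynin}]\label{fact:deviation}
Suppose that the rows $\vA_i$ of $\vA\in\R^{m\times n}$ are independent, centered, isotropic and sub-Gaussian, and put $K=\max_i\|\vA_i\|_{\psi_2}$. There is an absolute constant $C>0$ such that, for every set $\bD$ of unit vectors and every $t\ge0$,
\[
\sup_{\vz\in\bD}\big|\norm{\vA\vz}-\sqrt m\big|\le CK^2(\gamma(\bD)+t)
\]
with probability at least $1-2\exp(-t^2)$.
\end{fact}

We abbreviate
\[
a=\frac{2CK^2\gamma(\bD_k)}{\sqrt m},\quad
b=\frac{2CK^2\gamma(\bD_{2k})}{\sqrt m},\quad
\tau=\eta m.
\]
By \eqref{eq:topk}, $\gamma(\bD_l)=\mathbf{E}\norm{\cH_l(\vg)}$. Since $\norm{\cH_{2k}(\vg)}^2\le2\norm{\cH_k(\vg)}^2$, we have $b\le\sqrt2\,a$.

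Take $\bD=\bD_{2k}$ and $t=\gamma(\bD_{2k})$ in Fact \ref{fact:deviation}. With probability at least $1-2\exp(-\gamma^2(\bD_{2k}))$, every $2k$-sparse $\vz$ satisfies
\begin{equation}\label{eq:event}
(1-b)\sqrt m\,\norm{\vz}\le\norm{\vA\vz}\le(1+b)\sqrt m\,\norm{\vz}.
\end{equation}
Given this event, the proofs of both theorems are deterministic.

\section{Theoretical Guarantees}\label{sec:theory}

We begin with one lemma for the steps \eqref{eq:w}--\eqref{eq:v} and one for the step \eqref{eq:u}. In both, $\vx^\star$ is $k$-sparse and $\vy$ is given by \eqref{eq:model}.

\begin{lemma}\label{lm:threshold}
Suppose that $\alpha\norm{\vz}\le\norm{\vA\vz}\le\beta\norm{\vz}$ for all $k$-sparse $\vz$, where $\alpha>0$. Let $\vu\in\R^n$, let $\vw$ minimize $\norm{\vy-\vA(\vu\odot\vw)}$ over $\bW$, and let $\vv=\cH_k(\vu\odot\vw)$. Then
\[
\norm{\vv-\vx^\star}\le2\Big(1+\frac\beta\alpha\Big)\norm{\cH_k(\vu-\vx^\star)}+\frac{\norm{\vn}}{\alpha}.
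\]
\end{lemma}

\begin{IEEEproof}
Put $\vh=\vu-\vx^\star$ and $M=\norm{\cH_k(\vh)}$. The vertices of $\bW$ are binary: a point of $\bW$ with one fractional entry has a second one, and mass can be moved between the two in either direction. The inequalities
\begin{equation}\label{eq:convex}
\norm{\vh\odot\vw'}\le M,\qquad\norm{\vA(\vh\odot\vw')}\le\beta M
\end{equation}
hold for binary $\vw'\in\bW$ by \eqref{eq:topk}, and so for all $\vw'\in\bW$ by convexity.

Let $\Pi$ be the Euclidean projection onto the compact convex set $\{\vA(\vu\odot\vw'):\vw'\in\bW\}$, so that $\Pi(\vy)=\vA(\vu\odot\vw)$. Choose a binary $\hat\vw\in\bW$ equal to one on $\mathrm{supp}(\vx^\star)$. Then $\vA(\vu\odot\hat\vw)=\vA\vx^\star+\vA(\vh\odot\hat\vw)$, so $\norm{\Pi(\vA\vx^\star)-\vA\vx^\star}\le\beta M$. Projections onto convex sets are $1$-Lipschitz, so $\norm{\Pi(\vy)-\Pi(\vA\vx^\star)}\le\norm{\vn}$. Hence
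\begin{equation}\label{eq:residual}
\norm{\vA(\vu\odot\vw-\vx^\star)}\le\beta M+\norm{\vn}.
\end{equation}

Now let $\vs=\vx^\star\odot\vw=\vu\odot\vw-\vh\odot\vw$. Since $\vs-\vx^\star$ is $k$-sparse, \eqref{eq:convex} and \eqref{eq:residual} give
\[
\alpha\norm{\vs-\vx^\star}\le\norm{\vA(\vs-\vx^\star)}\le2\beta M+\norm{\vn}.
\]
Since $\vs$ is $k$-sparse, $\vv$ is at least as close to $\vu\odot\vw$ as $\vs$ is. Therefore
\[
\norm{\vv-\vs}\le2\norm{\vu\odot\vw-\vs}=2\norm{\vh\odot\vw}\le2M.
\]
The triangle inequality finishes the proof.
\end{IEEEproof}

\begin{lemma}\label{lm:gradient}
Suppose that \eqref{eq:event} holds, $b<1$ and $0<\tau\le1$. Put $\theta=1-\tau(1-5b)$. If $\vx$ is $k$-sparse and $\vu=\vx+\eta\vA^T(\vy-\vA\vx)$, then
\[
\norm{\cH_k(\vu-\vx^\star)}\le\theta\norm{\vx-\vx^\star}+\frac{\tau(1+b)}{\sqrt m}\norm{\vn}.
\]
\end{lemma}

\begin{IEEEproof}
With $\vd=\vx-\vx^\star$ and $\vG=\vI-\vA^T\vA/m$,
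\[
\vu-\vx^\star=(1-\tau)\vd+\tau\vG\vd+\eta\vA^T\vn.
\]
By \eqref{eq:event}, every principal submatrix of the symmetric matrix $\vG$ of order at most $2k$ has spectral norm at most $2b+b^2\le3b$. Split $\vd=\vd_1+\vd_2$ into $k$-sparse vectors with disjoint supports. For $\vz\in\bD_k$, we have $\ip{\vz}{\vd}\le\norm{\vd}$ and
\begin{align*}
\ip{\vz}{\vG\vd}&\le3b(\norm{\vd_1}+\norm{\vd_2})\le3\sqrt2\,b\norm{\vd},\\
\ip{\vz}{\vA^T\vn}&=\ip{\vA\vz}{\vn}\le(1+b)\sqrt m\,\norm{\vn}.
\end{align*}
The claim follows from \eqref{eq:topk} and $3\sqrt2<5$.
\end{IEEEproof}

We can now prove the result for ROT. Its constants are exactly those of \cite[Theorem 1]{xuzhang}, written in terms of $a$, $b$ and $\tau$. The conditions that $b<1$ and that $\vx^0$ is $k$-sparse are implicit there, and we explain at the end of this section why they are needed.

\begin{theorem}\label{thm:rot}
Let $\vA$ be as in Fact \ref{fact:deviation}, with $b<1$ and $0<\tau\le1$. Define
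\begin{gather*}
r_1=1-\tau(1-6b),\qquad r_2=3b\Big(1+\frac{3b}{2}\Big),\\
r=\max\{r_1,r_2\},\qquad\rho_1=\frac{4+2a}{1-b}\,r,\\
c_2=\frac{3\tau(1+a)^2+2}{(1-b)\sqrt m}+\frac{\tau(1+a)}{\sqrt m}.
\end{gather*}
With probability at least $1-2\exp(-\gamma^2(\bD_{2k}))$, the following holds for all $k$-sparse $\vx^\star$ and $\vx^0$ and all $\vn$. The iterates of ROT satisfy, for every $p\ge1$,
\begin{equation}\label{eq:rot1}
\norm{\vx^p-\vx^\star}\le\rho_1\norm{\vx^{p-1}-\vx^\star}+c_2\norm{\vn}.
\end{equation}
If $\rho_1<1$, then
\begin{equation}\label{eq:rot2}
\norm{\vx^p-\vx^\star}\le\rho_1^p\norm{\vx^0-\vx^\star}+\frac{c_2}{1-\rho_1}\norm{\vn},
\end{equation}
and in particular $\vx^p\to\vx^\star$ when $\vn=\bm{0}$.
\end{theorem}

\begin{IEEEproof}
Assume \eqref{eq:event}. Apply Lemma \ref{lm:threshold} with $\alpha=(1-b)\sqrt m$ and $\beta=(1+b)\sqrt m$, so that $2(1+\beta/\alpha)=4/(1-b)$. For any $k$-sparse $\vx^p$, Lemma \ref{lm:gradient} then gives
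\begin{equation}\label{eq:onestep}
\norm{\vv^p-\vx^\star}\le\frac{4\theta}{1-b}\norm{\vx^p-\vx^\star}+\frac{4\tau(1+b)+1}{(1-b)\sqrt m}\norm{\vn}.
\end{equation}
The first coefficient is at most $\rho_1$, because $0\le\theta\le r_1\le r$. The second is at most $c_2$, because $6a\ge4b$ and $\tau b\le1$ imply
\begin{align*}
(1-b)\sqrt m\,c_2&\ge3\tau(1+2a)+2+\tau(1-b)\\
&\ge\tau(4+3b)+2\ \ge\ 4\tau(1+b)+1.
\end{align*}
All iterates are $k$-sparse and $\vx^{p+1}=\vv^p$, which proves \eqref{eq:rot1}. Iterating and summing the geometric series gives \eqref{eq:rot2}.
\end{IEEEproof}

The result for ROTP, which is \cite[Theorem 2]{xuzhang}, follows by Foucart's argument for the pursuit step \cite{htp}.

\begin{theorem}\label{thm:rotp}
In the setting of Theorem \ref{thm:rot}, suppose that $r<1$, and define
\[
\rho_2=\frac{\rho_1}{\sqrt{1-r^2}},\qquad
c_3=\frac{c_2}{\sqrt{1-r^2}}+\frac{\tau(1+a)}{(1-r)\sqrt m}.
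\]
Then all conclusions of Theorem \ref{thm:rot} hold for ROTP, on the same event, with $(\rho_2,c_3)$ in place of $(\rho_1,c_2)$.
\end{theorem}

\begin{IEEEproof}
The assumption $r<1$ gives $b<1/6$ and $\theta\le r<1$. Put $\bS=\mathrm{supp}(\vv^p)$, $D=\norm{\vx^{p+1}-\vx^\star}$ and $\sigma=\tau(1+b)\norm{\vn}/\sqrt m$. The normal equations of \eqref{eq:pursuit} say that $\vu^{p+1}$ and $\vx^{p+1}$ agree on $\bS$. So \eqref{eq:topk} and Lemma \ref{lm:gradient} give $\norm{(\vx^{p+1}-\vx^\star)_{\bS}}\le\theta D+\sigma$. Outside $\bS$, both $\vx^{p+1}$ and $\vv^p$ vanish. Hence
\begin{align*}
\norm{\vv^p-\vx^\star}^2&\ge D^2-(\theta D+\sigma)^2\\
&=(1-\theta^2)\Big(D-\frac{\sigma}{1-\theta}\Big)\Big(D+\frac{\sigma}{1+\theta}\Big).
\end{align*}
If $D-\sigma/(1-\theta)$ is positive, the product of the last two factors is at least its square. In either case,
\begin{equation}\label{eq:pursuitbound}
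D\le\frac{\norm{\vv^p-\vx^\star}}{\sqrt{1-\theta^2}}+\frac{\sigma}{1-\theta}.
\end{equation}
The previous proof shows that $\norm{\vv^p-\vx^\star}\le\rho_1\norm{\vx^p-\vx^\star}+c_2\norm{\vn}$. Moreover,
\[
\frac{\tau(1+b)}{1-\theta}=\frac{1+b}{1-5b}\le\frac1{1-6b}=\frac{\tau}{1-r_1}\le\frac{\tau(1+a)}{1-r}.
\]
Thus $D\le\rho_2\norm{\vx^p-\vx^\star}+c_3\norm{\vn}$, and we iterate as before.
\end{IEEEproof}

\emph{The tradeoff.} Let $\eta=1/m$, so that $\theta=5b$. By \eqref{eq:onestep}, ROT contracts at the rate $20b/(1-b)$. This is below one when $\sqrt m>42\,CK^2\gamma(\bD_{2k})$. In that case and without noise, the error is at most $\varepsilon\in(0,1)$ times its initial value as soon as
\[
p\ge\frac{\log(1/\varepsilon)}{\log\big((1-b)/(20b)\big)},
\]
and the right side decreases as $m$ grows. By \eqref{eq:pursuitbound}, ROTP contracts when $\sqrt m\ge44\,CK^2\gamma(\bD_{2k})$. The corresponding constants in \cite{xuzhang} are about $50.9$ and $52.3$. Since $\gamma^2(\bD_{2k})=O(k\log(en/k))$ \cite{wainwright}, a number of measurements of order $K^4k\log(en/k)$ suffices.

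\emph{Deterministic matrices.} Lemma \ref{lm:threshold} also applies under the restricted isometry property. Let $\eta=1$, $\delta=\delta_{3k}<1$ and $\kappa=\sqrt{(1+\delta)/(1-\delta)}$. The usual gradient estimate \cite{htp} reads $\norm{\cH_k(\vu^p-\vx^\star)}\le\delta\norm{\vx^p-\vx^\star}+\sqrt{1+\delta}\,\norm{\vn}$. So ROT contracts at the rate $(2+2\kappa)\delta$, which is below one for $\delta\le0.22$. The block decomposition gives the factor $1+3\kappa$ in place of $2+2\kappa$; see the proof of \cite[Theorem 2]{mengzhao}.

\emph{The implicit conditions.} The condition $b<1$ says that the denominators of $\rho_1$ and $c_2$ are positive. The sparsity of $\vx^0$ is used in \cite{xuzhang} when $\vx^p-\vx^\star$ is taken to be $2k$-sparse. For a dense $\vx^0$, both theorems apply from the $k$-sparse iterate $\vx^1$ onward, but the first step can fail to contract.

To see this, let $\vA$ have independent symmetric $\pm1$ entries, and let $n=2m+1$, $\eta=1/m$ and $\vn=\bm{0}$. Let $\vx^\star$ be the first standard basis vector and put $\vq=(\vI-\vA^T\vA/m)\vx^\star$. Then $m\norm{\vq}^2$ is a sum of $2m$ independent variables with mean one and variance at most two. By Chebyshev's inequality, $\norm{\vq}\ge1$ with probability at least $1-4/m$. On this event, take $\vx^0=\vx^\star-\vq/\norm{\vq}^2$. The first entry of $\vu^0$ vanishes, and so does that of $\vx^1$. Hence $\norm{\vx^1-\vx^\star}\ge1\ge\norm{\vx^0-\vx^\star}$, although $\rho_1\to0$ as $m\to\infty$ with $k$ fixed.

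\section{Conclusion and future work}\label{sec:conclusion}

We have derived the data-time tradeoffs for ROT and ROTP from the identity \eqref{eq:split}, elementary convexity and one concentration event. The bounds hold uniformly over signals, noise vectors and iterations, and the unspecified constants in the probability estimates of \cite{xuzhang} can be taken to be $2$.

Lemma \ref{lm:threshold} does not depend on how $\vu$ is produced. It may therefore also shorten the analyses of the Newton-type \cite{mengzhao} and heavy-ball \cite{heavyball} variants. We have not tried to optimize the factor $2(1+\beta/\alpha)$, and its best value remains to be determined.

\end{document}
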